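# Balanced Integrated Beta Estimator: Efficient Inference without Smoothness of Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the integrated beta from $m$ high-frequency prices that contain jumps and price-dependent, autocorrelated microstructure noise. The available central limit theorems at the optimal rate $m^{-1/4}$ require semimartingale volatilities and a market variance that stays away from zero. We remove both requirements. The proposed estimator replaces division by a spot variance estimate with recursively computed balancing weights, and it needs no bias correction. It satisfies a feasible stable central limit theorem at rate $m^{-1/4}$ when beta is a semimartingale, the volatilities are locally bounded and progressively measurable, and the market volatility obeys $\int_0^1\sigma_t^{-4}dt<\infty$. In nondegenerate models, a data-driven kernel attains the Gaussian efficiency bound, which lies strictly below the variance of the pre-averaging estimator. We also show that $1/2$ is the critical Hölder exponent of beta for these conclusions.

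**Key words and phrases:** dependent microstructure noise, realized kernel, rough volatility, stochastic approximation, time-varying beta.

**JEL classification:** C14, C22, C58

## 1 Introduction

The beta of an asset records how strongly its price responds to the market, and both hedging and performance evaluation rest on it. Since beta moves within the trading day, a natural daily summary is its time average, the integrated beta. Barndorff-Nielsen and Shephard (2004) gave the limit theory of realized regression. Mykland and Zhang (2009), Jacod and Rosenbaum (2013), and Aït-Sahalia et al. (2020) aggregated local estimates from noise-free prices, and Li and Liu (2021) extended that theory to long-memory volatility. With noise, the optimal rate drops to $m^{-1/4}$. Chen (2018, 2024) attained this rate under serially uncorrelated noise. Oh, Kim, and Wang (2023), building on Jacod et al. (2019), attained it under price-dependent and autocorrelated noise with their $RIB$ estimator. Their Theorem 1 is the result we improve.

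These results for noisy data assume that the spot covariance matrix is an Itô semimartingale. This excludes rough volatility (Gatheral et al., 2018), and Chen (2024) lists even the long-memory case as open. The obstacle lies in the estimators: a local ratio of covariance to variance targets the variance-weighted average of beta, not its time average. Heuristically, if beta and the variance move together with regularities $1/2$ and $H$, the two averages differ by order $b^{1/2+H}$ on a window of length $b$. The $RIB$ windows have $b\gg m^{-1/3}$, so this difference exceeds $m^{-1/4}$ when $H\le1/4$.

We show that the integrated beta can nevertheless be estimated at rate $m^{-1/4}$ with no continuity of the volatilities at all. Our balanced integrated beta ($BIB$) estimator reweights the data so that the accumulated market variance keeps pace with calendar time. The discrepancy between the two averages then becomes a stochastic integral with respect to beta whose integrand is uniformly small. The conditions compare as follows.

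| | Oh et al. (2023), Theorem 1 | Theorem 1 below |
|---|---|---|
| Market and residual variances | Itô semimartingales | progressively measurable, locally bounded |
| Small market volatility | $1/\sigma$ locally bounded | $\int_0^1\sigma_t^{-4}dt<\infty$ |
| Beta | continuous Itô process | any semimartingale |
| Noise scale | Itô semimartingale | càdlàg |
| Mixing exponent | $v\ge5$ | $v>2$ |
| Jump activity | $r<(2[v]-8)/(2[v]-5)$ | $r<1$ |

One choice of kernel reproduces the asymptotic variance of $RIB$. In nondegenerate models, another choice gives a strictly smaller, efficient variance (Theorem 2). The regularity of beta, unlike that of volatility, cannot be dispensed with (Theorem 3).

Several ingredients come from earlier work. The block statistics are realized kernels (Barndorff-Nielsen et al., 2008) with a shrinking flat top, as in Varneskov (2016). Local matrix-valued weighting for efficiency follows Bibinger et al. (2014) and Altmeyer and Bibinger (2015). Recursively built predictable weights, and their interpretation as gradient descent in reversed time, were used by Deshpande et al. (2018) for a constant regression coefficient. Our estimator is also an averaged stochastic approximation (Polyak and Juditsky, 1992), and its telescoping identity is of the kind studied by Angelopoulos et al. (2025). The use of such weights to remove smoothness conditions on volatility, and their analysis when volatility may vanish, appear to be new.

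Section 2 presents the model, the estimator, and the main theorem. Section 3 treats efficiency and the regularity of beta, and Section 4 concludes. All proofs are in the Appendix.

## 2 Balanced integrated beta estimator

### 2.1 Model setup

Write $\mathbb S$ for the symmetric $2\times2$ matrices, $I$ for the identity, and $|\cdot|$ for the Euclidean or Frobenius norm. Let $E_{ab}=(e_ae_b^\top+e_be_a^\top)/2$, where $e_1,e_2$ are the unit vectors.

On a filtered probability space satisfying the usual conditions, the log prices $X=(X_1,X_2)^\top$ of the market and the asset follow
$$
dX_t=\mu_t\,dt+S_t\,dW_t+dJ_t,\qquad S_t=\begin{pmatrix}\sigma_t&0\\ \beta_t\sigma_t&q_t\end{pmatrix},\qquad \Sigma_t=S_tS_t^\top .
$$
Here $W$ is a bivariate Brownian motion. The jump part is $J=\mathfrak d*\mathfrak p$, where $\mathfrak d$ is predictable and $\mathfrak p$ is a Poisson random measure with compensator $dt\otimes\lambda(dz)$. The target is
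$$
I\beta=\int_0^1\beta_t\,dt .
$$
We observe $Y_i=X_{i/m}+\epsilon_i$ for $0\le i\le m$, and put $\Delta_iY=Y_i-Y_{i-1}$.

For a stationary sequence $\chi$, let $\mathcal G_i=\sigma(\chi_j:j\le i)$ and $\mathcal G^i=\sigma(\chi_j:j\ge i)$. Let $\rho_n$ be the maximal correlation between $\mathcal G_0$ and $\mathcal G^n$.

**Assumption 1.** The noise is $\epsilon_i=\vartheta_{i/m}\chi_i$, where $\vartheta$ is an adapted càdlàg $2\times2$ matrix process. The sequence $\chi$ is stationary, centered, independent of $\mathcal F_\infty$, and has moments of every order. Moreover, $\rho_n\le Cn^{-v}$ for some $v>2$.

The local long-run covariance of the noise is $\Gamma_t=\vartheta_tR\vartheta_t^\top$, where $R=\sum_{n\in\mathbb Z}\mathbb E[\chi_0\chi_n^\top]$. We set $\theta_t=(\Sigma_t,\Gamma_t)$.

### 2.2 Balanced integrated beta estimator

**Block statistics.** Let
$$
k=\lceil\sqrt m\log m\rceil,\quad h=k/m,\quad L=k/\sqrt m,\quad s_l=lh,\quad N=\lfloor1/h\rfloor-4,
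$$
and $\pi_{l,i}=(1-|i/k-l-3|)_+$ for $0\le l<N$.

A *kernel* is an even $C^2$ function $A:\mathbb R\to\mathbb S$ with Lipschitz second derivative and
$$
\|A\|=\operatorname*{ess\,sup}_x\,(1+|x|)^2\sum_{j=0}^3|A^{(j)}(x)|<\infty .
$$
Fix a smooth even function $\varphi$ that equals $1$ on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. Define
$$
A^m(x)=A\big((|x|-1/L)_+\big)\varphi(x/L),\qquad
Q_l(A)=\frac1h\sum_{i,j}\pi_{l,i}\,\Delta_iY^\top A^m\Big(\frac{i-j}{\sqrt m}\Big)\Delta_jY .
$$
The statistic $Q_l(A)$ uses only data from $(s_{l+1},s_{l+5}]$ and estimates a local average of $\operatorname{tr}(A(0)\Sigma_t)$. To control jumps we clip it by $T(x)=(x\wedge u)\vee(-u)$, where $u=m^\varpi$.

**Choice of kernels.** A *kernel rule* assigns to each $\theta\in\mathbb S^2$ two kernels with $A_{1,\theta}(0)=E_{11}$ and $A_{2,\theta}(0)=E_{12}$. A simple example is the constant rule $A_{b,\theta}=K_0E_{1b}$, where $K_0(x)=(1+|x|)e^{-|x|}$.

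Nonconstant rules need a pilot estimate of $\theta_t$. With $n_m=\lceil m^{1/4}\rceil$, put
$$
\tilde Y_l=\frac1{\sqrt{2n_m}}\sum_{j=1}^{n_m}\big(Y_{(l+1)k+n_m+j}-Y_{(l+1)k+j}\big),
$$
$$
\tilde\Sigma_{l,ab}=T(Q_l(K_0E_{ab})),\qquad \tilde\Gamma_{l,ab}=T(\tilde Y_{l,a}\tilde Y_{l,b}).
$$
Let $\hat\theta_l=(\hat\Sigma_l,\hat\Gamma_l)$ be the average of $(\tilde\Sigma_j,\tilde\Gamma_j)$ over $l-n_m-4\le j\le l-5$, with entries rounded to multiples of $1/L$. For $l<n_m+4$, set $\hat\theta_l=(I,I)$. The local estimates of $\sigma^2$ and $\beta\sigma^2$ are
$$
\hat Q_{1,l}=T\big(Q_l(A_{1,\hat\theta_l})\big),\qquad \hat Q_{2,l}=T\big(Q_l(A_{2,\hat\theta_l})\big).
$$

**Balancing.** Let $\tau=m^{-\kappa}$ and $\gamma=h/\tau$. Starting from $w_0=\dots=w_4=0$, define
$$
w_{l+5}=w_l+\gamma\,(1-w_l\hat Q_{1,l}),\qquad BIB=h\sum_{l=0}^{N-1}w_l\,\hat Q_{2,l}. \tag{2.1}
$$
The lag of five separates the data that determine $w_l$ from the data in $Q_l$. Summing the recursion gives the exact identity
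$$
h\sum_{l<n}w_l\hat Q_{1,l}=s_n-\tau(w_n+\dots+w_{n+4}).
$$
Thus the reweighted variance tracks calendar time, however irregular $\sigma$ is.

The limit theory uses the following conditions.

**Assumption 2.**

(a) $\beta$ is a semimartingale.

(b) $\mu$, $\sigma$, and $q$ are progressively measurable and locally bounded, and $\int_0^1\sigma_t^{-4}dt<\infty$ a.s.

(c) For some $r\in(0,1)$, there are stopping times $T_n\uparrow\infty$ and $\lambda$-integrable functions $\mathcal J_n$ with $|\mathfrak d(t,z)|^r\wedge1\le\mathcal J_n(z)$ for $t\le T_n$.

(d) Either the kernel rule is $\|\cdot\|$-continuous on $\mathbb S^2$, or it is continuous on the positive definite pairs and $\Sigma^{-1}$ and $\Gamma^{-1}$ are locally bounded.

(e) $0<\varpi<\min\{1/2-\kappa,\,(1-r)/4\}$.

**Remark 1.** The assumptions of Oh et al. (2023, Theorem 1) imply Assumptions 1 and 2(a)–(c), once the jump compensators are moved into the drift. Constant rules satisfy (d). Condition (b) admits log-fractional volatility with any Hurst index, and volatility with zeros such as $\sigma_t=|t-1/2|^{1/5}$. The dependence among $\beta,\sigma,q,\vartheta$, and $W$ is unrestricted.

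For a kernel $A$ and $\theta=(\Sigma,\Gamma)$, define
$$
\mathcal V(A;\theta)=2\int_{\mathbb R}\big\{\operatorname{tr}(A\Sigma A\Sigma)+2\operatorname{tr}(A'\Sigma A'\Gamma)+\operatorname{tr}(A''\Gamma A''\Gamma)\big\}\,dx .
$$

**Theorem 1.** *Let $\kappa=3/8$. Under Assumptions 1 and 2,*
$$
m^{1/4}(BIB-I\beta)\to V^{1/2}\mathcal N\quad\mathcal F_\infty\text{-stably},
$$
*where $\mathcal N$ is standard normal and independent of $\mathcal F_\infty$, and*
$$
V=\int_0^1\sigma_t^{-4}\,\mathcal V(A_{2,\theta_t}-\beta_tA_{1,\theta_t};\theta_t)\,dt .
$$

**Remark 2.** Let $g$ and $C_k$ be the weight function and window constant of $RIB$, with $g=0$ outside $[0,1]$. Put $\phi_0(x)=\int g(y)g(y-x)dy$ and $\psi_0=\phi_0(0)$. Let $G_t=\sigma_t^{-2}(E_{12}-\beta_tE_{11})$, the gradient of $\Sigma_{12}/\Sigma_{11}$ at $\Sigma_t$. For the constant rule $A_b(x)=E_{1b}\phi_0(x/C_k)/\psi_0$, the variance $V$ equals
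$$
V_{RIB}=\frac4{\psi_0^2}\int_0^1\Big\{C_k\Phi_{00}\operatorname{tr}(G\Sigma G\Sigma)+\frac{2\Phi_{01}}{C_k}\operatorname{tr}(G\Sigma G\Gamma)+\frac{\Phi_{11}}{C_k^3}\operatorname{tr}(G\Gamma G\Gamma)\Big\}dt,
$$
where $\Phi_{00},\Phi_{01},\Phi_{11}$ are the integrals of $\phi_0^2,(\phi_0')^2,(\phi_0'')^2$ over $[0,1]$. This is the asymptotic variance of $RIB$, obtained by applying the gradient to the matrix $\Xi$ in the appendix of Oh et al. (2023). If $\Gamma$ is uniformly positive definite, the integrand is of exact order $\sigma_t^{-4}$. The integrability condition in Assumption 2(b) then says only that $V_{RIB}<\infty$.

Confidence intervals can be based on the next result. Put $\hat\beta_l=\hat\Sigma_{l,12}/(\hat\Sigma_{l,11}\vee L^{-1})$.

**Proposition 1.** *Under the conditions of Theorem 1,*
$$
\hat V=h\sum_{l<N}w_l^2\,\mathcal V\big(A_{2,\hat\theta_l}-\hat\beta_lA_{1,\hat\theta_l};\hat\theta_l\big)\xrightarrow{p}V .
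$$

## 3 Efficiency and regularity of beta

### 3.1 Efficient kernel rule

For positive definite $\Sigma$ and $\Gamma$, let $\Lambda=(\Gamma^{-1}\Sigma)^{1/2}$ be the square root with positive eigenvalues. Let $A^*_{b,\theta}$ be the even function that solves
$$
A''+\Lambda A'+A'\Lambda^\top+\Lambda A\Lambda^\top=0\ \text{ on }[0,\infty),\qquad A(0)=E_{1b},\quad A'(0)=0. \tag{3.1}
$$
For other $\theta$, set $A^*_{b,\theta}=K_0E_{1b}$.

**Theorem 2.** *Let $\kappa=3/8$, let Assumptions 1 and 2(a)–(c), (e) hold, and let $\Sigma^{-1}$ and $\Gamma^{-1}$ be locally bounded. Then Theorem 1 and Proposition 1 apply to the rule $A^*$, with variance*
$$
V^*=2\int_0^1\frac{q_t^2}{\sigma_t^2}\operatorname{tr}\big\{(\Sigma_t^{-1}\Gamma_t)^{1/2}\big\}\,dt .
$$
*No kernel rule has a smaller variance, and $V^*<V_{RIB}$ a.s. for every $g$ and $C_k$.*

**Remark 3.** For i.i.d. $N(0,\eta^2I)$ noise, $V^*=8\eta\int_0^1\operatorname{tr}(G\Sigma G\Sigma^{1/2})dt$. This is the Cramér–Rao bound of Bibinger et al. (2014, Theorem 5.2) for the linearization of $I\beta$. We use the word "efficient" in this Gaussian sense.

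### 3.2 Critical regularity of beta

Theorem 1 places all of the required smoothness on beta. The next theorem determines how much is needed on the Hölder scale.

**Theorem 3.**

*(a) Suppose that $1/\sigma$ is locally bounded and that $\beta$ is a semimartingale plus an adapted process with $\alpha$-Hölder paths, where $1/2<\alpha\le1$. Then Theorems 1 and 2 and Proposition 1 hold without Assumption 2(a), for any $\kappa$ with $\max\{3/8,\,3/4-\alpha/2\}<\kappa<1/2$.*

*(b) Let $0<\alpha<1/2$. Take $X_0=0$, no drift or jumps, i.i.d. $N(0,I)$ noise, and*
$$
\sigma_t^2=1+\frac14\sum_{j\ge1}j^{-2}(-1)^{\lfloor2^jt\rfloor}\in[1/2,3/2],\qquad q_t^2=2-\beta_t^2\sigma_t^2 .
$$
*For every sequence of estimators $\hat I_m$ and every $\varsigma>3\alpha/(4+4\alpha)$, there is a deterministic $\beta$ in the unit ball of $C^\alpha[0,1]$ for which $m^\varsigma(\hat I_m-I\beta)$ is not tight. In particular, this holds for $\varsigma=1/4$.*

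In part (b), the market volatility is fixed and known.

## 4 Conclusion

Optimal-rate inference on the integrated beta requires regularity of beta but no smoothness of volatility. The recursion (2.1) delivers such inference under jumps and dependent noise, and the rule (3.1) makes it efficient in nondegenerate models. We have not settled whether $\int_0^1|\sigma_t|^{-3}dt<\infty$ suffices, as the form of $V^*$ suggests, or what happens for non-semimartingale betas at $\alpha=1/2$. All results are asymptotic, and finite-sample tuning remains to be studied.

## Appendix

## A Proofs of Theorem 1 and Proposition 1

### A.1 Preliminaries

Throughout, $m$ is large and constants $C$ do not depend on $m$ or $l$. Sums over $l$ run over $0\le l<N$ unless indicated, and "w.p.a.1" means with probability approaching one. We may assume $2<v<3$. Note that $h=L/\sqrt m$ and $\varpi<1/8$.

We localize as in Jacod and Protter (2012, Section 4.4.1), setting $S=\vartheta=I$ and $\mu=\mathfrak d=0$ from a suitable stopping time onward. We may therefore assume the following:

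- $\mu,\sigma,q,\beta,\vartheta,\mathfrak d$ are bounded, and $|\mathfrak d|^r$ is dominated by a $\lambda$-integrable function.
- $\theta_t$ stays in a compact convex set $\Theta_0$ containing $(I,I)$, and the rule is continuous on a compact neighborhood $\Theta$ of $\Theta_0$.

For a process $g$, put $\bar g_l=h^{-1}\int\pi_{l,\lceil mt\rceil}g_t\,dt$. The weights in this average integrate to one. We identify a sequence indexed by $l$ with the step function that takes its $l$th value on $[s_l,s_{l+1})$ and vanishes on $[s_N,1]$. Since $\sum_l\pi_{l,i}\le1$, the map $g\mapsto\bar g$ is a contraction of $L^1[0,1]$. Approximation by continuous functions then shows that $\bar g\to g$ in $L^1[0,1]$ for every integrable path $g$.

Let $\mathcal H_l=\mathcal F_{s_l}\vee\mathcal G_{lk}$, $\mathbb E_l=\mathbb E[\cdot|\mathcal F_{s_l}]$, and $\mathbb E_l^*=\mathbb E[\cdot|\mathcal H_l]$. Both $w_l$ and $\hat\theta_l$ are $\mathcal H_l$-measurable. If $U_l$ is $\mathcal H_{l+5}$-measurable and square integrable, Lenglart's inequality, applied to each residue class modulo five, gives
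$$
\begin{aligned}
\mathbb P\Big(\sum_l|U_l|>\varepsilon\Big)&\le \frac{C\delta}\varepsilon+C\,\mathbb P\Big(\sum_l\mathbb E_l^*|U_l|>\delta\Big),\\
\mathbb P\Big(\max_n\Big|\sum_{l<n}(U_l-\mathbb E_l^*U_l)\Big|>\varepsilon\Big)&\le \frac{C\delta}{\varepsilon^2}+C\,\mathbb P\Big(\sum_l\mathbb E_l^*U_l^2>\delta\Big).
\end{aligned}\tag{A.1}
$$

We also use the following consequence of Shao (1995, Theorem 1.1). If a centered, possibly nonstationary sequence $(U_i)$ has $\rho$-mixing coefficients at most $Cn^{-v}$, then
$$
\Big\|\sum_{i=1}^nU_i\Big\|_p\le C_p\sqrt n\max_i\|U_i\|_p,\qquad p\ge2. \tag{A.2}
$$
We apply this to the noise conditionally on $\mathcal F_\infty$.

**Lemma 1.** *If $U$ is $\mathcal F_\infty\vee\mathcal G^{(l+1)k}$-measurable, then $\|\mathbb E_l^*U-\mathbb E_lU\|_2\le Cm^{-1}\|U\|_2$. Suppose further that, for each $l$, $\mathcal U_l$ is a set of at most $L^C$ such variables, each with $\|U\|_2\le Cm^{1/8}$. Then w.p.a.1,*
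$$
|\mathbb E_l^*U-\mathbb E_lU|\le m^{-1/2}\qquad\text{for all }l<N\text{ and }U\in\mathcal U_l .
$$

*Proof.* Independence and the definition of $\rho_k$ give
$$
\big\|\mathbb E[U|\mathcal F_\infty\vee\mathcal G_{lk}]-\mathbb E[U|\mathcal F_\infty]\big\|_2\le\rho_k\|U\|_2\le Cm^{-1}\|U\|_2 .
$$
Conditioning this difference on $\mathcal H_l$ proves the first claim. By Chebyshev's inequality, the second claim fails with probability at most $CNL^Cm^{-3/4}\to0$. ∎

### A.2 Properties of the block statistics: Continuous part

Fix $l$ and a deterministic kernel $A$. Set
$$
K_{ij}=\tfrac12(\pi_{l,i}+\pi_{l,j})A^m\Big(\frac{i-j}{\sqrt m}\Big),\qquad K'_{ij}=K_{ij}-K_{i,j+1},\qquad K''_{ij}=K'_{ij}-K'_{i+1,j}.
$$
By symmetry, $hQ_l(A)=\sum_{i,j}\Delta_iY^\top K_{ij}\Delta_jY$.

Let $\omega_n=(1+|n|/\sqrt m)^{-2}$, so that $\sum_n\omega_n\le C\sqrt m$. Because $A'(0)=0$, the function $A^m$ has a Lipschitz derivative, and it is constant on $[-1/L,1/L]$. The increments of $\pi_{l,i}$ are at most $1/k$, and the mixed difference of $\pi_{l,i}+\pi_{l,j}$ is zero. Hence
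$$
|K_{ij}|+\sqrt m\,|K'_{ij}|+m|K''_{ij}|\le C\|A\|\,\omega_{i-j},\qquad K''_{ij}=0\ \text{ if }|i-j|\le\sqrt m/L-1. \tag{A.3}
$$

Put $M=\int S\,dW$ and $Z_i=M_{i/m}+\epsilon_i$. Itô's formula and summation by parts give
$$
\frac1h\sum_{i,j}\Delta_iZ^\top K_{ij}\Delta_jZ=\operatorname{tr}(A(0)\bar\Sigma_l)+\xi_l(A)+\mathcal B_l. \tag{A.4}
$$
Here $h\mathcal B_l=\sum_{i,j}\mathbb E[\epsilon_i^\top K''_{ij}\epsilon_j|\mathcal F_\infty]$ and $h\xi_l(A)=\xi^{(1)}+\xi^{(2)}+\xi^{(3)}$, with
$$
\xi^{(1)}=2\iint_{s<t}dM_s^\top K_{\lceil ms\rceil,\lceil mt\rceil}\,dM_t,\qquad
\xi^{(2)}=2\sum_{i,j}\Delta_iM^\top K'_{ij}\epsilon_j,
$$
$$
\xi^{(3)}=\sum_{i,j}\epsilon_i^\top K''_{ij}\epsilon_j-h\mathcal B_l .
$$
By (A.3),
$$
|\mathcal B_l|\le C\|A\|\sum_{n>\sqrt m/L-1}n^{-v}\le C\|A\|h .
$$

Let $Q_l^c(A)$ be $Q_l(A)$ computed from $Y^c_i=Y_i-J_{i/m}$. Let $\xi_l^\circ(A)$ be $\xi_l(A)$ computed from other bounded, progressively measurable coefficients $S^\circ,\vartheta^\circ$, and put
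$$
\varrho_l=\frac1h\int_{s_l}^{s_{l+5}}\big(|S_t-S_t^\circ|^4+|\vartheta_{\lceil mt\rceil/m}-\vartheta^\circ_{\lceil mt\rceil/m}|^4\big)dt .
$$

**Lemma 2.** *Uniformly in $l$, and with constants that depend on the coefficients only through their bounds:*

*(a) $\mathbb E_l\xi_l(A)=0$ and $L\,\mathbb E_l\xi_l(A)^2\le C\|A\|^2$.*

*(b) $L\,\mathbb E_l(\xi_l(A)-\xi_l^\circ(A))^2\le C\|A\|^2\{(\mathbb E_l\varrho_l)^{1/2}+o(1)\}$.*

*(c) $\mathbb E_l|Q_l^c(A)|^p+\mathbb E_l|\xi_l(A)|^p\le C_p\|A\|^pL^p$ for every $p\ge2$.*

*Proof.* Let $\|A\|=1$. Each $\xi^{(n)}$ is conditionally centered and is bilinear in two coefficient processes. Insert bounded processes $P^1,P^2$ in these two positions, and set $f_a(t)=(\mathbb E_l|P^a_t|^4)^{1/2}$, evaluating a noise coefficient at $\lceil mt\rceil/m$. We claim that
$$
\mathbb E_l(\xi^{(n)})^2\le C\iint_{[s_l,s_{l+5}]^2}\omega^2_{\lceil ms\rceil-\lceil mt\rceil}f_1(s)f_2(t)\,ds\,dt+Cm^{-2}k^{4-v}. \tag{A.5}
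$$

For deterministic $b$ supported in $[s_l,s_{l+5}]$, the Burkholder–Davis–Gundy and Minkowski inequalities give
$$
\Big(\mathbb E_l\Big|\int b\,P^1dW\Big|^4\Big)^{1/2}\le C\int|b|^2f_1\,ds .
$$
Together with Itô's isometry and the Cauchy–Schwarz inequality, this proves (A.5) for $n=1$.

For $n=2$, condition on $\mathcal F_\infty$. The autocovariances of $\chi$ are summable, so the conditional second moment is at most $C\sum_j|P^2_{j/m}|^2|\sum_iK'_{ij}\Delta_iM|^2$. The same estimate now applies.

For $n=3$, a fourth cumulant of $\chi$ whose ordered indices have largest gap $g$ is $O((1+g)^{-v})$. This follows by splitting the product at that gap. At most $Ck(1+g)^2$ quadruples in the block have largest gap $g$, so the absolute cumulants sum to $O(k^{4-v})$. Therefore
$$
\operatorname{Var}\Big(\sum_{i,j}\chi_i^\top b_{ij}\chi_j\Big)\le C\sum_{i,j}|b_{ij}|^2+Ck^{4-v}\max_{i,j}|b_{ij}|^2 .
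$$
Apply this conditionally on $\mathcal F_\infty$ with $b_{ij}=(P^1_{i/m})^\top K''_{ij}P^2_{j/m}$. This completes the proof of (A.5).

The double integral in (A.5) is at most $Cm^{-1/2}\min_a\int_{s_l}^{s_{l+5}}f_a$. Also, $Lh^{-2}m^{-2}k^{4-v}=Lk^{2-v}\to0$. This proves (a). Replacing one coefficient at a time proves (b).

For (c), let $f_j$ be deterministic weights supported in $((l+1)k,(l+5)k)$, with $|f_j|\le C$ and $|f_{j+1}-f_j|\le D/\sqrt m$ for some $D\ge1$. Summation by parts, (A.2), and the Burkholder–Davis–Gundy inequality yield
$$
\Big(\mathbb E_l\Big|\sum_jf_j\Delta_jY^c\Big|^p\Big)^{1/p}\le C_pD\sqrt h. \tag{A.6}
$$
The $L^1$ norm of $A^m$ and the total variation of $(A^m)''$ are bounded. Thus $A^m(x)=\int\hat A(y)e^{\mathrm ixy}dy$ with $|\hat A(y)|\le C(1+|y|)^{-3}$. Put $\tilde\pi_j=1\wedge(4-2|j/k-l-3|)_+$, which equals one for every $j$ that occurs in $Q_l$. Then
$$
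hQ_l^c(A)=\int\Big(\sum_i\pi_{l,i}e^{\mathrm iyi/\sqrt m}\Delta_iY^c\Big)^{\!\top}\hat A(y)\Big(\sum_j\tilde\pi_je^{-\mathrm iyj/\sqrt m}\Delta_jY^c\Big)dy .
$$
By (A.6), the conditional $L^p$ norm of $Q_l^c(A)$ is at most
$$
C_p\int(1+|y|)^{-3}\big(1+|y|\wedge\sqrt m\big)^2dy\le C_pL .
$$
Taking $\mu=0$ and using (A.4) gives the bound for $\xi_l(A)$. ∎

### A.3 Properties of the block statistics: Drift and jump parts

Define $\mathcal R_l(A)$ by
$$
T(Q_l(A))=\operatorname{tr}(A(0)\bar\Sigma_l)+\xi_l(A)+\mathcal R_l(A).
$$

**Lemma 3.** *Uniformly over a bounded set of kernels, $\mathbb E_l|\mathcal R_l(A)|\le m^{-1/4}\delta_l$, where $0\le\delta_l\le C$ and $h\sum_l\mathbb E\delta_l^2\to0$.*

*Proof.* Both $\mathcal B_l$ and the term quadratic in the drift are $O(h)$. The other drift term is $2h^{-1}\int\mu_t^\top U_{\lceil mt\rceil}dt$, where $U_i=\sum_j(K_{ij}\Delta_jM+K'_{ij}\epsilon_j)$. By (A.3),
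$$
\mathbb E_l|U_i|^2\le Cm^{-1/2},\qquad \mathbb E_l\Big|\frac1m\sum_iU_i\Big|^2\le \frac{Ch}m .
$$
Write $\mu_t=\bar\mu_l+(\mu_t-\bar\mu_l)$. The conditional $L^1$ norm of this drift term is then at most
$$
Cm^{-1/4}\Big\{L^{-1/2}+\Big(\mathbb E_l\frac1h\int_{s_l}^{s_{l+5}}|\mu_t-\bar\mu_l|^2dt\Big)^{1/2}\Big\}.
$$
The expression in braces has the properties required of $\delta_l$, by continuity of translations in $L^2$ and dominated convergence.

It remains to bound $T(Q_l)-Q_l^c$. Put
$$
j_l=h^{-1/2}\sum_{s_l<t\le s_{l+5}}|J_t-J_{t-}|,\qquad \Xi_l=h^{-1/2}\max_i\Big|\sum_jK_{ij}\Delta_jY^c\Big| .
$$
Then $|Q_l-Q_l^c|\le2j_l\Xi_l+Cj_l^2$. On the event $\{\Xi_l\vee|Q_l^c|\le u\}$, it follows that
$$
|T(Q_l)-Q_l^c|\le Cu(j_l\wedge1)\le Cu\,j_l^r .
$$
Subadditivity of $x^r$ gives $u\,\mathbb E_lj_l^r\le Cuh^{1-r/2}$, which is $o(m^{-1/4})$ by Assumption 2(e).

By (A.6) and Lemma 2(c) with large $p$, the complementary event has conditional probability at most $Cm^{-2}$. Its contribution is at most $C(u+L)/m$. ∎

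### A.4 Properties of the pilot estimates

**Lemma 4.** *W.p.a.1, $\hat\theta_l\in\Theta$ and $|\hat\beta_l|\le C$ for all $l$. Moreover, $\hat\theta\to\theta$ in $L^1[0,1]$ in probability.*

*Proof.* Define $\tilde X_l$ and $\tilde\epsilon_l$ in the same way as $\tilde Y_l$, and let $\check\Gamma_l=\mathbb E[\tilde\epsilon_l\tilde\epsilon_l^\top|\mathcal F_\infty]$. We have $\mathbb E_l|\tilde X_l|^2\le Cn_m^2/m$ and, by (A.2), $\mathbb E_l|\tilde\epsilon_l|^4\le C$. Hence
$$
|\mathbb E_l(\tilde\Gamma_l-\check\Gamma_l)|\le C(m^{-1/4}+u^{-1}).
$$
Lemmas 2 and 3 give $|\mathbb E_l(\tilde\Sigma_l-\bar\Sigma_l)|\le Cm^{-1/4}$.

The vector $U_l=(\tilde\Sigma_l-\bar\Sigma_l,\tilde\Gamma_l-\check\Gamma_l)$ is bounded by $Cu$, so Lemma 1 gives $\max_l|\mathbb E_l^*U_l|=o_p(1/L)$. Apply Azuma's inequality in each residue class. An average of $n_m$ consecutive terms $U_j-\mathbb E^*_jU_j$ then exceeds $1/L$ in norm with probability at most $C\exp\{-n_m/(Cu^2L^2)\}=o(1/N)$. Thus w.p.a.1, every $\hat\theta_l$ with $l\ge n_m+4$ lies within $C/L$ of the window average of $(\bar\Sigma_j,\check\Gamma_j)$. Since $|\Sigma_{12}|\le C\Sigma_{11}$, this bounds $\hat\beta_l$.

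Summability of the autocovariances gives $|\check\Gamma_j-\bar\Gamma_j|\le C\operatorname{osc}_j+o(1)$, where $\operatorname{osc}_j$ is the oscillation of $\vartheta$ on $[s_j,s_{j+5}]$. For a càdlàg path, the number of $j$ with $\operatorname{osc}_j>\varepsilon$ stays bounded as $m\to\infty$. The window averages of $\operatorname{osc}_j$ therefore vanish uniformly.

Finally, the window averages of $\bar\theta_j$ lie in $\Theta_0$ by convexity, and they converge to $\theta$ in $L^1[0,1]$ because $n_mh\to0$. ∎

From now on we replace $\hat\theta_l$ by $(I,I)$ whenever it lies outside $\Theta$. W.p.a.1 this changes nothing. Each $\hat\theta_l$ then ranges over a deterministic set of $O(L^6)$ points.

Write $\xi_{b,l}=\xi_l(A_{b,\hat\theta_l})$ and $\mathcal R_{b,l}=\mathcal R_l(A_{b,\hat\theta_l})$. Applying Lemmas 1–3 at each of these points, we obtain w.p.a.1, for all $l$ and $b$,
$$
|\mathbb E_l^*\xi_{b,l}|\le m^{-1/2},\qquad \mathbb E_l^*\xi_{b,l}^2\le C/L,\qquad \mathbb E_l^*|\mathcal R_{b,l}|\le m^{-1/4}\delta_l+m^{-1/2}. \tag{A.7}
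$$

### A.5 Properties of the balancing weights

**Lemma 5.** *Suppose that $\kappa=3/8$, or that $3/8<\kappa<1/2$ and $1/\sigma$ is bounded. Then, in probability,*
$$
\tau\max_{l\le N+4}|w_l|^3\to0\qquad\text{and}\qquad w\to\sigma^{-2}\ \text{ in }L^2[0,1].
$$

*Proof.* Put $c_l=\bar\Sigma_{l,11}>0$, $\zeta_l=\hat Q_{1,l}-c_l$, and $\iota=\gamma/L=m^{\kappa-1/2}$.

Since $|\zeta_l|\le Cu$, Assumption 2(e) gives $\gamma|\zeta_l|\le1$. Also, $\zeta_l=\xi_{1,l}+\mathcal R_{1,l}$ implies $\zeta_l^2\le\xi_{1,l}^2+Cu|\mathcal R_{1,l}|$. So (A.7) gives, w.p.a.1 and for all $l$,
$$
|\mathbb E_l^*\zeta_l|\le C\iota,\qquad \mathbb E_l^*\zeta_l^2\le C/L. \tag{A.8}
$$
Jensen's inequality gives $c_l^{-2}\le\overline{(\sigma^{-4})}_l$, and the right side converges in $L^1[0,1]$. Since $c\to\sigma^2$ in measure,
$$
c^{-2}\to\sigma^{-4}\quad\text{in }L^1[0,1]\quad\text{a.s.} \tag{A.9}
$$

*Step 1: a pathwise inequality.* Let $\phi$ be an adapted process with a deterministic bound and a deterministic Lipschitz constant. In Steps 1 and 2, constants may depend on $\phi$. With $z_l=w_l-\phi_{s_l}$, the recursion becomes
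$$
z_{l+5}=z_l+\gamma(f_l-c_lz_l-\zeta_lw_l),\qquad f_l=1-c_l\phi_{s_l}-\gamma^{-1}(\phi_{s_{l+5}}-\phi_{s_l}).
$$
We use the elementary inequalities
$$
|z+x|^3\le|z|^3+3z|z|x+3|z|x^2+|x|^3,
$$
$$
3z^2|f|\le c|z|^3+4|f|^3c^{-2},\qquad |z|f^2\le c|z|^3+|f|^3c^{-1/2}.
$$
Set $g_l=c_l|z_l|^3$ and $y_l=|z_l|+\|\phi\|_\infty$. Since $c_l\le C$ and $\gamma\to0$, we obtain
$$
\gamma^{-1}(|z_{l+5}|^3-|z_l|^3)\le-g_l+5|f_l|^3c_l^{-2}+U_l,\qquad U_l=-3z_l|z_l|w_l\zeta_l+18\gamma y_l^3\zeta_l^2 .
$$
Multiplying by $h$ and summing gives, for $n\le N$,
$$
\tau\sum_{j=0}^4|z_{n+j}|^3+h\sum_{l<n}g_l\le C\tau+5h\sum_{l<N}|f_l|^3c_l^{-2}+h\sum_{l<n}U_l. \tag{A.10}
$$
The last term in $f_l$ is $O(\tau)$. By (A.9), the middle term on the right of (A.10) therefore converges a.s. to
$$
\Phi=5\int_0^1|1-\sigma_t^2\phi_t|^3\sigma_t^{-4}dt .
$$

*Step 2: the stochastic term.* Let $\nu$ be the first $n\le N$ with $\tau|z_n|^3+h\sum_{l\le n-5}g_l>1$, and let $\nu=\infty$ if there is none. Then $\{l<\nu\}\in\mathcal H_l$, and
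$$
\tau y_l^3\le C\ \text{ for }l<\nu\wedge N,\qquad h\sum_{l<\nu\wedge N}g_l\le1+C\gamma\le2 .
$$
We claim that
$$
P_m:=\iota h\sum_{l<\nu\wedge N}y_l^3\to0\quad\text{a.s.}
$$
It suffices to prove this with $|z_l|$ in place of $y_l$. The indices with $c_l\ge\sqrt\iota$ contribute at most $2\sqrt\iota$. If $1/\sigma$ is bounded, there are no other indices. If $\kappa=3/8$, then $\iota=\tau^{1/3}$, so $\iota|z_l|\le1$ before $\nu$. Let $\sum'$ denote the sum over $l<\nu\wedge N$ with $c_l<\sqrt\iota$. Hölder's inequality bounds the remaining contribution by
$$
h\sum\nolimits'z_l^2\le\Big(h\sum\nolimits'g_l\Big)^{2/3}\Big(h\sum\nolimits'c_l^{-2}\Big)^{1/3}.
$$
This tends to zero by the uniform integrability implied by (A.9), and the claim follows.

By (A.8) and $h/L=\iota\tau$, w.p.a.1 each of
$$
h\sum_{l<\nu\wedge N} y_l^3|\mathbb E_l^*\zeta_l|,\qquad h\gamma\sum_{l<\nu\wedge N} y_l^3\,\mathbb E_l^*\zeta_l^2,\qquad h^2\sum_{l<\nu\wedge N} y_l^6\,\mathbb E_l^*\zeta_l^2
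$$
is at most $CP_m$. Hence (A.1) gives $\max_{n\le\nu\wedge N}|h\sum_{l<n}U_l|\to0$ in probability.

*Step 3: conclusion.* Fix $\varepsilon\in(0,1/2)$. On $\{\Phi<\varepsilon\}$, outside an event of vanishing probability, the left side of (A.10) is at most $2\varepsilon$ for every $n\le\nu\wedge N$. This forces $\nu=\infty$. Using Hölder's inequality again, we then have
$$
\tau\max_{l\le N+4}|z_l|^3\le2\varepsilon,\qquad h\sum_lz_l^2\le(2\varepsilon)^{2/3}\Big(\int_0^1\sigma_t^{-4}dt\Big)^{1/3}.
$$
Now take $\phi_t=n\int_{(t-1/n)_+}^t(\sigma_s^2+\delta)^{-1}ds$. Let $n\to\infty$ and then $\delta\to0$. By Lebesgue differentiation and dominated convergence, both $\Phi$ and $\int_0^1(\phi_t-\sigma_t^{-2})^2dt$ tend to zero a.s. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### A.6 The leading terms

Let $(F_l^m,F_t)$ be either of the pairs
$$
\big(w_lA_{1,\hat\theta_l},\ \sigma_t^{-2}A_{1,\theta_t}\big),\qquad
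\big(w_l(A_{2,\hat\theta_l}-\beta_{s_l}A_{1,\hat\theta_l}),\ \sigma_t^{-2}(A_{2,\theta_t}-\beta_tA_{1,\theta_t})\big). \tag{A.11}
$$
Put $x_l=m^{1/4}h\,\xi_l(F_l^m)$, defined by linearity in the kernel. Lemmas 4 and 5 give $\int_0^1\|F^m-F\|^2dt\to0$ in probability.

Call a triple $(F^\circ,S^\circ,\vartheta^\circ)$ *elementary* if it is adapted, takes finitely many values, and is constant on each interval $[a,b)$ of a fixed finite partition. For such a triple, put
$$
x_l^\circ=m^{1/4}h\,\xi_l^\circ(F^\circ_{s_l}),\qquad \theta^\circ=(S^\circ S^{\circ\top},\vartheta^\circ R\vartheta^{\circ\top}),\qquad V^\circ=\int_0^1\mathcal V(F_t^\circ;\theta_t^\circ)dt .
$$

**Lemma 6.** *For each $\varepsilon>0$ there is an elementary triple such that*
$$
\limsup_m\mathbb P\Big(\Big|\sum_l(x_l-x_l^\circ)\Big|+\sum_l(x_l-x_l^\circ)^2+\Big|V^\circ-\int_0^1\mathcal V(F_t;\theta_t)dt\Big|>\varepsilon\Big)<\varepsilon .
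$$

*Proof.* Apply Lemma 1 to the variables $\xi_l(A_{b,\theta})$ with $\theta$ in the range of the pilot, to $\xi_l^\circ(A)$ with $A$ in the range of $F^\circ$, and to all their pairwise products. Lemma 2(c) supplies the required moments. The difference $(x_l-x_l^\circ)/(m^{1/4}h)$ is a linear combination of at most three of these variables. Their selection and their coefficients are $\mathcal H_l$-measurable, and the coefficients are $O(1+|w_l|)$.

Since $h\sum_lw_l^2=O_p(1)$, Lemma 2(a) and (b) give $\sum_l|\mathbb E_l^*(x_l-x_l^\circ)|=O_p(m^{-1/4})$ and
$$
\sum_l\mathbb E_l^*(x_l-x_l^\circ)^2\le Ch\sum_l\|F_l^m-F^\circ_{s_l}\|^2+C\sup\|F^\circ\|^2\,h\sum_l(\mathbb E_l\varrho_l)^{1/2}+o_p(1).
$$
The first term on the right tends to $C\int_0^1\|F-F^\circ\|^2dt$ in probability. For the second, right-continuity of $\vartheta-\vartheta^\circ$ gives
$$
\limsup_m\mathbb E\Big[h\sum_l(\mathbb E_l\varrho_l)^{1/2}\Big]\le C\Big(\mathbb E\int_0^1\big(|S-S^\circ|^4+|\vartheta-\vartheta^\circ|^4\big)dt\Big)^{1/2}.
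$$

The process $F$ is progressively measurable, has separable range, and is a.s. square integrable in time. By the density of elementary processes, we can choose $F^\circ$ so that $\int\|F-F^\circ\|^2dt$ is small in probability. We then choose $S^\circ$ and $\vartheta^\circ$, with the same bounds as $S$ and $\vartheta$, so that the second term is small. The lemma follows from (A.1) and the bound
$$
|\mathcal V(F;\theta)-\mathcal V(F^\circ;\theta^\circ)|\le C(\|F\|+\|F^\circ\|)\|F-F^\circ\|+C\|F^\circ\|^2|\theta-\theta^\circ|. \qquad∎
$$

**Lemma 7.** *For every elementary triple, $\sum_l(x_l^\circ)^2=O_p(1)$, and:*

*(a) $\sum_lx_l^\circ\to(V^\circ)^{1/2}\mathcal N$, $\mathcal F_\infty$-stably.*

*(b) $\sum_lx_l^\circ(H_{s_{l+5}}-H_{s_l})\to0$ in probability for every $(\mathcal F_t)$-semimartingale $H$.*

*Proof.* Lemma 2 gives
$$
\mathbb E(x_l^\circ)^2\le Ch,\qquad \sum_l\mathbb E(x_l^\circ)^4\le ChL^6. \tag{A.12}
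$$
This proves the first claim, and it allows us to discard the boundedly many blocks $[s_l,s_{l+5}]$ that contain a partition point. Splitting the sample space into finitely many events of $\mathcal F_\infty$, we may then assume that the triple is deterministic.

(a) Within each partition interval, form groups of $B=\lceil L\rceil$ consecutive indices, separated by five omitted indices. Conditioning on $W$ shows that $|\operatorname{Cov}(x_l^\circ,x_j^\circ)|\le Ch\rho_k$ when $|l-j|\ge5$. The omitted terms, including incomplete groups, therefore have total variance $O(1/B+Bh)\to0$.

Consider one group, with constant values $(A,\Sigma,\Gamma)$. Its sum is $m^{1/4}(\xi^{(1)}+\xi^{(2)}+\xi^{(3)})$, with $\pi_{l,i}$ replaced by its sum over the group. That sum equals one on at least $(B-1)k$ consecutive indices and is supported on at most $(B+1)k$ indices, and (A.3) still holds. The three parts are uncorrelated. With $\Gamma(n)=\vartheta^\circ\mathbb E[\chi_0\chi_n^\top]\vartheta^{\circ\top}$, their variances are
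$$
\begin{aligned}
\operatorname{Var}\xi^{(1)}&=\frac2{m^2}\sum_{i,j}\operatorname{tr}(K_{ij}\Sigma K_{ij}\Sigma),\\
\operatorname{Var}\xi^{(2)}&=\frac4m\sum_{i,j,n}\operatorname{tr}\big(K'_{ij}\Sigma K'_{i,j+n}\Gamma(n)^\top\big),\\
\operatorname{Var}\xi^{(3)}&=2\sum_{i,j,n,n'}\operatorname{tr}\big(K''_{ij}\Gamma(n)K''_{i+n',j+n}\Gamma(n')^\top\big)+O\big(m^{-2}(Bk)^{4-v}\big).
\end{aligned}
$$
Away from the edges of the group, if $(i-j)/\sqrt m\to x\ne0$, then
$$
(K_{ij},\ \sqrt mK'_{ij},\ mK''_{ij})\to(A(x),\ A'(x),\ -A''(x)).
$$
The edges contribute a fraction $O(1/B)$. By (A.3), dominated convergence, and $\sum_n\Gamma(n)=\Gamma$, the group sum has variance $Bh\{\mathcal V(A;(\Sigma,\Gamma))+o(1)\}$.

Let $g$ be a deterministic step function. Pair each group sum with $\int g^\top dW$ over the time span of that group. The two are uncorrelated, because $\chi$ is centered and odd Gaussian moments vanish. Distinct groups use disjoint Brownian increments and values of $\chi$ at least $k$ apart. Conditioning on $W$ shows that the joint characteristic function of the pairs factorizes up to $O(N\rho_k)=o(1)$. By (A.12), Lyapunov's condition holds, since $B^3hL^6\to0$.

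Thus $\sum_lx_l^\circ$ is asymptotically $N(0,V^\circ)$ and independent of $\int g^\top dW$. The variables $\exp(\mathrm i\int g^\top dW)$ span a dense subspace of $L^1(\sigma(W))$, so the convergence is $\sigma(W)$-stable. It is also $\mathcal F_\infty$-stable, because the sum depends only on $(W,\chi)$ and $\chi$ is independent of $\mathcal F_\infty$.

(b) Write $H$ as a finite variation process plus a local martingale with bounded jumps. The first part contributes $o_p(1)$, since $\max_l|x_l^\circ|\to0$ in $L^4$ by (A.12). After stopping, we may assume that $H$ is a bounded martingale.

Let $U_l=x_l^\circ(H_{s_{l+5}}-H_{s_l})$. Burkholder's inequality gives
$$
\sum_l\mathbb EU_l^2\le\big\|\max_l|x_l^\circ|\big\|_4^2\,\Big\|\sum_l(H_{s_{l+5}}-H_{s_l})^2\Big\|_2\to0 .
$$
By (A.1) and Lemma 1, it remains to treat $\sum_l\mathbb E_lU_l$.

We have $\mathbb E[x_l^\circ|\mathcal F_\infty]=m^{1/4}\xi^{(1)}=\int_{s_l}^{s_{l+5}}g_{l,t}^\top dW_t$, where $\mathbb E_lg_{l,t}=0$ and $\mathbb E\int|g_{l,t}|^2dt\le Ch$. Write $d\langle W,H\rangle_t=\psi_tdt$, with $\psi_t=0$ for $t<0$, so that $\mathbb E\int_0^1|\psi_t|^2dt<\infty$. For $t\le s_{l+5}$, the variable $\psi_{t-5h}$ is $\mathcal F_{s_l}$-measurable. Hence
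$$
\mathbb E_lU_l=\mathbb E_l\int_{s_l}^{s_{l+5}}g_{l,t}^\top(\psi_t-\psi_{t-5h})\,dt .
$$
The Cauchy–Schwarz inequality now gives
$$
\sum_l\mathbb E|\mathbb E_lU_l|\le C\Big(\mathbb E\int_0^1|\psi_t-\psi_{t-5h}|^2dt\Big)^{1/2}\to0. \qquad∎
$$

### A.7 A key decomposition

**Proof of Theorem 1.** By (2.1), $hw_l\hat Q_{1,l}=h-\tau(w_{l+5}-w_l)$. Therefore
$$
BIB=h\sum_lw_l(\hat Q_{2,l}-\beta_{s_{l+5}}\hat Q_{1,l})+h\sum_l\beta_{s_{l+5}}-\tau\sum_l\beta_{s_{l+5}}(w_{l+5}-w_l).
$$
Summation by parts gives $BIB-I\beta=\mathcal D_1+\mathcal D_2+\mathcal D_3+\mathcal D_4$, where
$$
\begin{aligned}
\mathcal D_1={}&h\sum_l\beta_{s_{l+5}}-\int_0^1\beta_tdt-\tau\sum_{l=N}^{N+4}w_l\beta_{s_l}+\tau\sum_lw_l(\beta_{s_{l+5}}-\beta_{s_l})\\
&-\sum_lw_l\int\pi_{l,\lceil mt\rceil}\sigma_t^2(\beta_{s_{l+5}}-\beta_t)\,dt,\\
\mathcal D_2={}&h\sum_lw_l(\mathcal R_{2,l}-\beta_{s_{l+5}}\mathcal R_{1,l}),\\
\mathcal D_3={}&-h\sum_lw_l\,\xi_{1,l}\,(\beta_{s_{l+5}}-\beta_{s_l}),\\
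\mathcal D_4={}&h\sum_lw_l(\xi_{2,l}-\beta_{s_l}\xi_{1,l}).
\end{aligned}
$$

*The term $\mathcal D_1$.* Integration by parts shows that
$$
\mathcal D_1=\int_0^1\Upsilon_t\,d\beta_t+O\big(h+\tau\max_{l\le N+4}|w_l|\big),
$$
where
$$
\Upsilon_t=\sum_l\mathbf 1_{(s_l,s_{l+5}]}(t)\Big\{(t-s_{l+4})_++\tau w_l-w_l\int_0^t\pi_{l,\lceil ms\rceil}\sigma_s^2\,ds\Big\}.
$$
Lemma 5 gives $\tau\max_l|w_l|=o_p(\tau^{2/3})=o_p(m^{-1/4})$. Since $h\le\tau$, also $\sup_t|\Upsilon_t|=o_p(m^{-1/4})$.

The process $\Upsilon$ is left-continuous and adapted to $\mathcal F_t\vee\sigma(\chi)$. By independence, $\beta$ remains a semimartingale in this filtration. Stochastic integration is continuous under uniform convergence in probability of such integrands (Protter, 2005, Chapter II). Hence $m^{1/4}\mathcal D_1\to0$ in probability.

*The term $\mathcal D_2$.* By (A.7) and Lemmas 3 and 5, w.p.a.1,
$$
m^{1/4}h\sum_l|w_l|\,\mathbb E_l^*|\mathcal R_{b,l}|\le\Big(h\sum_lw_l^2\Big)^{1/2}\Big\{\Big(h\sum_l\delta_l^2\Big)^{1/2}+m^{-1/4}\Big\}=o_p(1).
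$$
So (A.1) gives $m^{1/4}\mathcal D_2\to0$ in probability.

*The term $\mathcal D_3$.* With the first pair in (A.11),
$$
m^{1/4}|\mathcal D_3|\le\Big|\sum_lx_l^\circ(\beta_{s_{l+5}}-\beta_{s_l})\Big|+\Big(\sum_l(x_l-x_l^\circ)^2\Big)^{1/2}\Big(\sum_l(\beta_{s_{l+5}}-\beta_{s_l})^2\Big)^{1/2}.
$$
The last factor is $O_p(1)$. Lemmas 6 and 7(b) give $m^{1/4}\mathcal D_3\to0$ in probability.

*The term $\mathcal D_4$.* With the second pair in (A.11), $m^{1/4}\mathcal D_4=\sum_lx_l$ and $\int_0^1\mathcal V(F_t;\theta_t)dt=V$. Apply Lemma 7(a) and let $\varepsilon\to0$ in Lemma 6. This proves the stated stable convergence. ∎

**Proof of Proposition 1.** By Lemma 5, $w^2\to\sigma^{-4}$ in $L^1[0,1]$ in probability. By Lemma 4, the factor multiplying $w_l^2$ in $\hat V$ is uniformly bounded w.p.a.1. Since $\sigma_t\ne0$ for a.e. $t$, this factor converges in $\mathbb P\otimes dt$-measure to $\mathcal V(A_{2,\theta_t}-\beta_tA_{1,\theta_t};\theta_t)$. The integral of the product therefore converges to $V$. ∎

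## B Proof of Theorem 2

For positive definite $\Sigma$ and $\Gamma$, choose $P$ and $D=\operatorname{diag}(\eta_1,\eta_2)>0$ with $\Sigma=PP^\top$ and $\Gamma=PD^2P^\top$. Then $\Lambda=P^{-\top}D^{-1}P^\top$, and $\eta_1^2,\eta_2^2$ are the eigenvalues of $\Sigma^{-1}\Gamma$.

Put $\tilde A=P^\top AP$. The differential equation in (3.1) is equivalent to $\mathcal L_{ab}\tilde A_{ab}=0$ for all $a,b$, where
$$
\mathcal L_{ab}f=f+(\eta_a+\eta_b)f'+\eta_a\eta_bf'' .
$$
The characteristic roots are $-1/\eta_a$ and $-1/\eta_b$, and the coefficients of (3.1) are continuous in $\theta$. The solutions and their derivatives therefore decay exponentially, locally uniformly in $\theta$. Hence $A^*_{b,\theta}$ is a kernel and is $\|\cdot\|$-continuous on the positive definite pairs. This verifies Assumption 2(d).

For any kernel $A$, integration by parts with $A'(0)=0$ gives
$$
\begin{aligned}
\mathcal V(A;\theta)&=4\sum_{a,b}\int_0^\infty\big\{\tilde A_{ab}^2+(\eta_a^2+\eta_b^2)(\tilde A'_{ab})^2+\eta_a^2\eta_b^2(\tilde A''_{ab})^2\big\}dx\\
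&=8\operatorname{tr}\big(\tilde A(0)^2D\big)+4\sum_{a,b}\int_0^\infty(\mathcal L_{ab}\tilde A_{ab})^2dx .
\end{aligned}
$$
Among kernels with a given value at zero, the solution of the differential equation is thus the unique minimizer. For the value $G_t$, linearity shows that this solution is $\sigma_t^{-2}(A^*_{2,\theta_t}-\beta_tA^*_{1,\theta_t})$.

At $\theta=\theta_t$ we have $P=S_tO$ for an orthogonal matrix $O$, and $S_t^\top G_tS_t=(q_t/\sigma_t)E_{12}$. Hence $\tilde A(0)^2=q_t^2I/(4\sigma_t^2)$, and the minimum equals $2(q_t^2/\sigma_t^2)(\eta_1+\eta_2)$. Integrating over $t$ gives $V^*$.

Finally, the kernel in Remark 2 is nonzero and compactly supported, so it cannot solve the differential equation. Therefore $V_{RIB}>V^*$. ∎

## C Proof of Theorem 3

**Part (a).** After localization, $1/\sigma$ is bounded. Lemmas 1–7 do not use the semimartingale property of $\beta$, so only $\mathcal D_1$ and $\mathcal D_3$ need attention. With $w$, $\sigma$, and $\xi_{1,l}$ held fixed, both expressions are linear in $\beta$. The semimartingale component is treated as before, since $\tau^{2/3}\le m^{-1/4}$.

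Because $h\sum_l|w_l|=O_p(1)$, the Hölder component contributes $O_p(\tau h^{\alpha-1})+o_p(\tau^{2/3})$ to $\mathcal D_1$. This is $o_p(m^{-1/4})$ when $\kappa>3/4-\alpha/2$.

Lemmas 6 and 7 give $\sum_lx_l^2=O_p(1)$. By the Cauchy–Schwarz inequality, the Hölder component contributes $O_p(h^{\alpha-1/2})=o_p(1)$ to $m^{1/4}\mathcal D_3$. The proofs of Proposition 1 and Theorem 2 are unchanged. ∎

**Part (b).** We construct perturbations of beta that shift $I\beta$ but are hard to detect.

*Step 1: the perturbation.* Let $\delta=2^{-j}$ and $I_n=[n\delta,(n+1)\delta)$. By the definition of $\sigma$,
$$
\sigma_t^2-\sigma^2_{t+\delta}=j^{-2}/2\qquad\text{for }t\in I_{2n}.
$$
Put $e(t)=\delta^{\alpha-1}\operatorname{dist}(t,\delta\mathbb Z)$ and $a_n=\int_{I_{2n+1}}e\sigma^2\big/\int_{I_{2n}}e\sigma^2$. Then $0<a_n\le1-j^{-2}/3$.

Define $\psi=-a_ne$ on $I_{2n}$ and $\psi=e$ on $I_{2n+1}$, and let $\Psi(t)=\int_0^t\psi\sigma^2ds$. Since $\psi\sigma^2$ integrates to zero over each pair of cells,
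$$
\|\psi\|_{C^\alpha}\le2,\qquad \int_0^1\psi\,dt\ge\frac{\delta^\alpha}{24j^2},\qquad \|\Psi\|_\infty\le\delta^{1+\alpha}. \tag{C.1}
$$

*Step 2: distance between the laws.* Suppose that $\beta$ and $\beta+\varepsilon\psi$ both lie in the unit ball. The observation $Y_0$ is independent of the others and carries no information. We therefore use $Y_1,\Delta_2Y,\dots,\Delta_mY$, ordered by asset.

Let $Z$ be the $m\times m$ lower shift matrix, $D=I_m-Z$, and $P=m^{-1}I_m+DD^\top$. Since $\Sigma_t\ge I/14$, the covariance matrix $\mathbf C_\beta$ of the data is at least $\operatorname{diag}(P,P)/14$.

The entries $\Sigma_{11}=\sigma^2$ and $\Sigma_{22}=2$ do not depend on $\beta$. The perturbation thus changes only the two off-diagonal blocks of $\mathbf C_\beta$. With $\boldsymbol\Psi=\operatorname{diag}(\Psi(i/m))_{1\le i\le m}$, each block changes by
$$
\varepsilon(\boldsymbol\Psi-Z\boldsymbol\Psi Z^\top)=\varepsilon(D\boldsymbol\Psi+Z\boldsymbol\Psi D^\top).
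$$
The operator norm of $P^{-1/2}D$ is at most one. The eigenvalues of $DD^\top$ are $4\sin^2\{(2i-1)\pi/(4m+2)\}$ for $1\le i\le m$, so $\operatorname{tr}P^{-1}\le Cm^{3/2}$. Consequently, in Frobenius norm,
$$
\big|\mathbf C_\beta^{-1/2}(\mathbf C_{\beta+\varepsilon\psi}-\mathbf C_\beta)\mathbf C_\beta^{-1/2}\big|\le C\varepsilon m^{3/4}\delta^{1+\alpha}.
$$
Choose $j=j_m$ so that $\delta\asymp m^{-3/(4+4\alpha)}$, and call the resulting function $\psi_m$. The Gaussian Kullback–Leibler formula and Pinsker's inequality show that, for small fixed $\varepsilon$, the two laws are within $1/2$ in total variation for all large $m$. By (C.1), $m^\varsigma\int_0^1\psi_m\,dt\to\infty$.

*Step 3: a single unfavorable beta.* Suppose that $m^\varsigma(\hat I_m-I\beta)$ is tight for every $\beta$ in the closed unit ball. The ball is then the union over $n$ of the sets
$$
\mathcal C_n=\Big\{\beta:\ \sup_m\mathbb P_\beta\big(m^\varsigma|\hat I_m-I\beta|>n\big)\le1/5\Big\}.
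$$
For fixed $m$, the map $\beta\mapsto\mathbb P_\beta$ is continuous in total variation and $I\beta$ is continuous, so each $\mathcal C_n$ is closed. By Baire's theorem, some $\mathcal C_n$ contains an open ball of $C^\alpha[0,1]$.

Hence, for some $\beta$ and all sufficiently small $\varepsilon>0$, this $\mathcal C_n$ contains $\beta$ and every $\beta+\varepsilon\psi_m$. For large $m$, their integrated betas differ by more than $2nm^{-\varsigma}$. The definition of $\mathcal C_n$ then forces a total variation distance of at least $3/5$, which contradicts Step 2. ∎
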